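# The Worst-Case Convergence Exponent of the Splitting Approach for Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Symmetric Nonnegative Matrix Factorization (NMF) can be solved by duplicating the factor, penalizing the difference of the two copies, and alternating between them. Li, Zhu, Li and Liu proved that the resulting algorithms converge at least sublinearly, that is, as $O(k^{-\alpha})$ for an unspecified $\alpha>0$. We determine how far this guarantee can be improved. For $n\times n$ data and rank $r\ge2$ with $n\ge21r^3$, the best possible exponent is $\alpha=n^{-\Theta(r^2)}$. We first prove such a rate for all data. We then construct nonnegative matrices, arbitrarily close to the identity, on which the algorithms are this slow from an open set of initializations. For $r\ge4$ the limit is a global minimizer. Already for $r=2$, a weighted path on $n$ vertices can force the rate $\Theta(k^{-1/(n-3)})$.

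**Index Terms**—Symmetric nonnegative matrix factorization, convergence rate, lower bound, Kurdyka–Łojasiewicz exponent.

## 1 Introduction

Given a symmetric matrix $X\in\mathbb R^{n\times n}$ and a rank $r\le n$, symmetric NMF is the problem
$$\min_{U\in\mathbb R^{n\times r},\ U\ge0}\ h(U)=\tfrac12\|X-UU^T\|_F^2.\tag{1}$$
Li, Zhu, Li and Liu [1] solve it through the split problem
$$\min_{U,V\ge0}\ g(U,V)=\tfrac12\|X-UV^T\|_F^2+\tfrac\lambda2\|U-V\|_F^2.\tag{2}$$
Their algorithm SymANLS minimizes $g$ over $U$ and $V$ in turn. SymHALS minimizes over one column at a time, and A-SymHALS repeats each sweep over a factor a fixed number of times. Suppose that $V_0=U_0$ and
$$\lambda>\bar\lambda:=\tfrac12\big(\|X\|_2+\|X-U_0U_0^T\|_F-\sigma_n(X)\big),$$
where $\sigma_n$ is the least eigenvalue. Then all three converge at least sublinearly to a pair $(U^\star,U^\star)$ with $U^\star$ critical for (1) [1, Theorem 3].

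The exponent of this rate is not specified, while the noise-free experiments in [1] show linear convergence. One might therefore hope for a rate such as $O(k^{-1/2})$ on all data. Fix one of the three algorithms. Let $\alpha(n,r)$ be the supremum of the $\alpha$ such that $\|U_k-U^\star\|_F=O(k^{-\alpha})$ for all symmetric $X\ge0$, all $U_0\ge0$ and all $\lambda>\bar\lambda$. The implied constant may depend on the instance.

### 1.1 Main Contributions

We prove that for $r\ge2$ and $n\ge21r^2$,
$$\Big(\frac{r}{17n}\Big)^{4r^2}\le\alpha(n,r)\le\Big(\frac{3r^2}{n}\Big)^{r^2/16}.\tag{3}$$
Hence $\alpha(n,r)=n^{-\Theta(r^2)}$ whenever $n\ge21r^{2+\eta}$ for a fixed $\eta>0$. This follows from three results.

- For every $X$ and every $\lambda>0$, the convergence exponent is at least inverse polynomial in $n$ at fixed rank (Theorem 1).
- No dimension-free exponent exists, even for rank two and tridiagonal data (Theorem 2).
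- For $r\ge4$, each of about $r^2/8$ groups of column pairs can divide the exponent by a factor of order $n/r^2$, while the iterates converge to a global minimizer (Theorem 3).

The slow instances work for every penalty above an arbitrarily small prescribed level, and also for the adaptive penalty rule of [1].

### 1.2 Related Work

Rates of this kind come from the Kurdyka–Łojasiewicz (KL) inequality [2]. Other analyses of symmetric factorization [3], [4] also express their rates through the KL exponent. The general estimate for polynomials in [5], applied to (2), gives $\alpha\ge2^{-O(nr)}$. We know of no earlier bound for (2) that is polynomial in $n$, and of no earlier instances whose exponent tends to zero.

Several neighboring problems have dimension-free exponents. Without sign constraints, symmetric factorization has KL exponent $1/2$ or $3/4$ at global minimizers [6]. For deep factorization, the worst exponent at exact factorizations depends only on the depth [7]. Piecewise linear-quadratic functions on a sphere have exponent $3/4$ [8]. Rank-two symmetric NMF is strongly NP-hard [9], but that result concerns global optimization rather than local rates.

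Our proofs borrow several ideas. That few quadratic forms lead to bounds polynomial in the dimension goes back to Barvinok [10]; see also [11]. Bounding a Łojasiewicz exponent by an algebraic degree is standard [5], and so is producing a large one by a chain of powers [12]. Lemma 4 uses the classical correspondence between Blaschke products, measures and Jacobi matrices [13]. The main work is to realize extreme flatness within the rigid objective (1), with nonnegative data, and to show that the iterates cannot avoid it.

## 2 A Convergence Rate for All Data

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the all-ones vector and $\mathbf e$ for the first unit vector. The letters $c,C$ denote positive constants that may change between lines, and $A\asymp B$ means $cB\le A\le CB$. The space of arrays supported on a set $S$ of positions is $\mathbb R^S$.

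Let $W=(U,V)$, let $f$ be $g$ plus the indicator function of $\{W\ge0\}$, and put $|\partial f|(W)=\operatorname{dist}(0,\partial f(W))$. Then
$$|\partial f|(W)\ge\big\|\nabla g(W)|_{\operatorname{supp}W}\big\|.\tag{4}$$
The sublevel sets of $f$ are compact, because $\|W\|^2=\|U-V\|^2+2\operatorname{tr}(UV^T)$.

### 2.2 Descent Methods

**Definition 1.** A *descent method* is a continuous map $W_k\mapsto W_{k+1}$ of the nonnegative orthant that fixes the critical points of $f$ and, on each sublevel set, satisfies
$$f(W_k)-f(W_{k+1})\ge a\max\big\{\|W_{k+1}-W_k\|^2,\ |\partial f|(W_{k+1})^2\big\}\tag{5}$$
for some $a>0$.

The three algorithms are descent methods; compare [1, Lemmas 2 and 6]. Each iteration consists of a fixed number of exact minimizations over blocks that cover all variables, and $g$ is $\lambda$-strongly convex in each block. This gives continuity, the fixed-point property, and a decrease of at least $\lambda/2$ times the sum of the squared block steps. Each block is optimal just after its last update, so $|\partial f|(W_{k+1})$ is at most a constant times the sum of the block steps.

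The next lemma is the usual KL estimate [2], in a form that applies to part of a trajectory.

**Lemma 1.** Let $\theta\in(\frac12,1)$, $f^\star\in\mathbb R$, and $e_i=f(W_i)-f^\star$ along a descent method. Let $j<k$. Suppose $0\le e_k\le e_j\le1$ and $|\partial f|(W_i)\ge ce_i^\theta$ for $j<i<k$. Then $\|W_k-W_j\|\le Ce_j^{1-\theta}$, where $C$ depends only on $a,c,\theta$. If the hypotheses hold for all $k>j$, then $e_k=O(k^{-1/(2\theta-1)})$.

*Proof.* For $j<i<k$, (5) gives $\delta_i:=e_{i-1}-e_i\ge ac^2e_i^{2\theta}$. If $e_i\ge e_{i-1}/2>0$, then $\sqrt{\delta_i}\le C\delta_ie_{i-1}^{-\theta}$. Otherwise we use $\sqrt{\delta_i}\le e_{i-1}^{1-\theta}$. In both cases
$$\|W_i-W_{i-1}\|\le C\big(e_{i-1}^{1-\theta}-e_i^{1-\theta}\big).$$
Sum these bounds and add $\|W_k-W_{k-1}\|\le\sqrt{e_j/a}$. The same two cases show that $e_i^{1-2\theta}-e_{i-1}^{1-2\theta}$ is bounded below by a positive constant while $e_i>0$, which gives the rate. ∎

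### 2.3 The Exponent Is at Least Inverse Polynomial in $n$

**Theorem 1.** Let $m=r(r+1)$ and $D=2^{2m+1}\binom{4nr+2m+1}{2m+1}$. For every symmetric $X$ and every $\lambda>0$, the iterates of any descent method converge to a critical point $W^\star$ of $f$, and
$$\|W_k-W^\star\|=O(k^{-1/(2D)}).$$

The reason is that the quartic part of $g$ depends on only $m$ quadratic forms.

**Lemma 2.** Let $F=q_0+\varphi(q_1,\dots,q_m)$ on $\mathbb R^N$, where the $q_i$ are quadratic forms and $\varphi$ is a polynomial of degree at most two. Let $D\ge2^{2m+1}\binom{2N+2m+1}{2m+1}$. Then near any point $x^\star$,
$$F(x)-F(x^\star)\le C\|\nabla F(x)\|^{(2D+2)/(2D+1)}.$$

*Proof.* We may assume $F(x^\star)=0$ and $\nabla F(x^\star)=0$. By Łojasiewicz's gradient inequality, $|F|\le C\|\nabla F\|^{1+\delta}$ for some $\delta\in(0,1)$ on a closed ball of some radius $\varrho$ about $x^\star$. For $\sigma>0$, let $\psi(\sigma)$ be the maximum over this ball of
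$$H_\sigma=F-\|\nabla F\|^2/\sigma.$$
Then $0\le\psi(\sigma)\le C\sigma^{(1+\delta)/(1-\delta)}$. It suffices to prove $\psi(\sigma)=O(\sigma^{1+1/D})$, since the choice $\sigma=\|\nabla F(x)\|^{2D/(2D+1)}$ then gives the lemma.

Choose a maximizer $x(\sigma)$ and a multiplier $\nu(\sigma)$ semialgebraically. They satisfy
$$\nabla H_\sigma(x)=\nu(x-x^\star),\qquad\nu\big(\|x-x^\star\|^2-\varrho^2\big)=0.\tag{6}$$
By Puiseux's theorem, $x,\nu,\psi$ are convergent Laurent series in $\tau=\sigma^{1/j}$ for some integer $j$ and small $\sigma$. If $\psi$ is the zero series, we are done. Otherwise $\psi\sim c\sigma^\beta$ with $\beta>1$ rational. It remains to show that the reduced denominator $b$ of $\beta$ is at most $D$.

Read $\|\cdot\|^2$ as a sum of squares, so that these identities persist for complex $\tau$. Multiplying $\tau$ by the $j$th roots of unity leaves $\sigma$ unchanged and multiplies the leading term of $\psi$ by every $b$th root of unity. So for a fixed small $\sigma$, the polynomial $H_\sigma$ takes at least $b$ values on the complex solution set of (6).

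On each irreducible component of this set, either $\nu=0$ identically or $\|x-x^\star\|^2$ is constant. In both cases $dH_\sigma=0$ along the component, so $H_\sigma$ is constant there. Thus there are at least $b$ components.

To count them, write $\nabla q_i(x)=A_ix$ and $A(y)=A_0+\sum_iy_iA_i$. Introduce the dependent variables
$$z=A(y)x,\qquad y_i=\partial_i\varphi(q(x)),\qquad y_i'=\sum_l(\partial_i\partial_l\varphi)\,z^TA_lx,$$
so that $z=\nabla F(x)$. The first equation of (6) becomes
$$z-\tfrac2\sigma\Big(A(y)z+\sum_iy_i'A_ix\Big)=\nu(x-x^\star).$$
This equation and $z=A(y)x$ are affine in each of the groups $(x,z)\in\mathbb C^{2N}$ and $(y,y',\nu)\in\mathbb C^{2m+1}$. They are therefore linear equations on the Segre embedding of the product, which has degree $\binom{2N+2m+1}{2m+1}$. The other $2m+1$ equations have degree at most two there.

By Bézout's inequality [14], the sum of the degrees of all irreducible components of an intersection is at most the product of the degrees of the intersected varieties. Hence $b\le D$. ∎

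*Proof of Theorem 1.* We have
$$g=\tfrac12\|X\|^2-\langle X,UV^T\rangle+\tfrac\lambda2\|U-V\|^2+\tfrac12\langle U^TU,V^TV\rangle.$$
So Lemma 2 applies to the restriction of $g$ to every coordinate subspace, with $N\le2nr$. If $W\ge0$ is near $W'\ge0$, its support contains that of $W'$. By (4),
$$|\partial f|(W)\ge c\,(f(W)-f(W'))_+^\theta,\qquad\theta=\tfrac{2D+1}{2D+2}.$$
The accumulation points of $\{W_k\}$ form a compact set on which $f$ equals $f^\star=\lim f(W_k)$. Covering it by finitely many such neighborhoods shows that Lemma 1 applies for all large $j$. Hence $W_k$ converges at the rate $k^{-(1-\theta)/(2\theta-1)}=k^{-1/(2D)}$. The limit is critical by (5). ∎

## 3 Slow Instances of Symmetric NMF

### 3.1 Flat Minimizers Slow Down Every Descent Method

A large KL exponent does not by itself imply slow convergence, since the iterates might approach the limit from a steep direction. The following structure excludes this for an open set of initializations.

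**Definition 2.** Let $p\ge2$ be an integer, and let $U^\star\ge0$ have support $S$. We call $U^\star$ *$p$-flat* if two conditions hold.

1. $\nabla h(U^\star)$ is strictly positive outside $S$.
2. There are analytic coordinates $(\xi,y,t)$ on $\mathbb R^S$ centered at $U^\star$, with $t$ scalar and $y$ possibly absent, and an analytic symmetric matrix function $H$, such that locally
$$h-h(U^\star)=\rho^TH\rho\ge c\|\rho\|^2,\qquad\rho=\big(\xi,\ \|y\|^2+t^{2p}\big).\tag{7}$$

**Lemma 3.** Let $U^\star$ be $p$-flat and $2\lambda I+X-U^\star U^{\star T}\succ0$. For every descent method there is a nonempty open set of matrices $U_0>0$ such that the iterates started at $(U_0,U_0)$ converge to $W^\star=(U^\star,U^\star)$ and
$$\|U_k-U^\star\|=\Theta(k^{-1/(4p-2)}).$$

*Proof.* *Step 1: the split objective.* Put $U=P+\Delta$ and $V=P-\Delta$. Separating the symmetric and skew parts of $UV^T$ gives
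$$g=h(P)+\langle2\lambda I+X-PP^T,\Delta\Delta^T\rangle+\tfrac12\|\Delta\Delta^T\|^2+\tfrac12\|\Delta P^T-P\Delta^T\|^2.\tag{8}$$
So $e:=g-g(W^\star)$ has the form (7) on $\mathbb R^S\times\mathbb R^S$, with $\Delta$ appended to $\xi$. Let $\bar W$ be the projection of $W$ onto this subspace, and set $t(W)=t(\bar W)$.

Both partial gradients of $g$ at $W^\star$ equal $\frac12\nabla h(U^\star)$. Hence for $W\ge0$ near $W^\star$,
$$e(W)\ge c\|\rho(\bar W)\|^2+c\|W-\bar W\|\ge c\|W-W^\star\|^{4p}.\tag{9}$$
Moreover, (4) gives $|\partial f|(W)\ge c$ whenever $W\ne\bar W$.

*Step 2: two gradient inequalities.* On the subspace, consider the vector fields
$$\mathcal E=2\xi\cdot\partial_\xi+y\cdot\partial_y,\qquad\mathcal E'=\mathcal E+\tfrac tp\partial_t.$$
Their lengths are $O(e^{1/4})$ and $O(e^{1/(4p)})$, respectively. Since $\mathcal E'\rho=2\rho$ and $\mathcal E\rho=2\rho-(0,2t^{2p})$,
$$\mathcal E'e=(4+o(1))e,\qquad\mathcal Ee=(4+o(1))e+O(t^{2p}\sqrt e).$$
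Thus, for a sufficiently large constant $K$ and all $W\ge0$ in a small ball about $W^\star$,
$$|\partial f|\ge ce^{1-1/(4p)},\tag{10}$$
$$|\partial f|\ge ce^{3/4}\quad\text{if }e>Kt^{4p}.\tag{11}$$

*Step 3: convergence.* Choose a smaller ball that the method maps into this one. By (10), Lemma 1 and induction, iterates started close enough to $W^\star$ satisfy $\|W_k-W_0\|\le Ce_0^{1/(4p)}$ and never leave the smaller ball. Lemma 1 and (9) then give $\|W_k-W^\star\|=O(k^{-1/(4p-2)})$.

*Step 4: the lower bound.* Start in addition with $e_0<Kt_0^{4p}$, where $t_k=t(W_k)$. For $K$ large, this holds at the symmetric points with $\xi=0$, $y=0$ and $t\ne0$ small. By continuity it holds on a nonempty open set of positive $U_0$. By Step 3 we can keep all $|t_k|$ as small as we wish.

Given $k\ge1$, let $j<k$ be the last index with $e_j\le Kt_j^{4p}$. By (11) and Lemma 1,
$$|t_k-t_j|\le Ce_j^{1/4}\le C|t_j|^p\le|t_j|/2.$$
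It follows by induction that $t_k\ne0$ and $e_k\le K(2t_k)^{4p}$ for all $k$. Now (5) and the Cauchy–Schwarz inequality give, for all $j<k$,
$$|t_k-t_j|\le C\sqrt{(k-j)e_j}\le C\sqrt{k-j}\;t_j^{2p}.\tag{12}$$
In particular $|t_{j+1}|\ge|t_j|/2$.

For large $k$, take the last $j<k$ with $|t_j|\ge2|t_k|$. Then $|t_j|<4|t_k|$, and (12) yields $|t_k|\le C\sqrt k\,t_k^{2p}$. So $|t_k|\ge ck^{-1/(4p-2)}$. Finally, $\|\Delta_k\|\le C\sqrt{e_k}$ by (9), whence $\|U_k-U^\star\|\ge c|t_k|-Ct_k^{2p}$. ∎

*Remark 1.* For the three algorithms, Lemma 3 also holds under the adaptive rule of [1], provided $\lambda_0$ satisfies its hypothesis. Here $W_{k+1}$ is computed with
$$\lambda_{k+1}=\lambda_k\big(1+2\|\Delta_k\|^2/\langle U_k,V_k\rangle\big).$$
All constants above are uniform for $\lambda\in[\lambda_0,2\lambda_0]$. Differentiating (8) along $\Delta\cdot\partial_\Delta$ gives $|\partial f|\ge c\|\Delta\|$. An update of $\lambda$ changes $g(W_k)$ by $O(\|\Delta_k\|^4)$ and its gradient by $O(\|\Delta_k\|^3)$. So (5) persists near $W^\star$ with a smaller $a$, when each $W_k$ is evaluated with $\lambda_{k+1}$. Summing it gives $\sum_k\|\Delta_k\|^2=O(e_0)$, which inductively keeps $\lambda_k\le2\lambda_0$.

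To verify (7) we use the following fact.

**Splitting.** An analytic function $F\asymp\|y\|^2+t^{2p}$ near the origin equals $\|\tilde y\|^2+\tilde t^{2p}$ in suitable analytic coordinates.

Indeed, the Morse lemma with parameter $t$ gives $F=\|\tilde y\|^2+\min_yF(y,t)$ locally, and the last term is analytic and $\asymp t^{2p}$.

### 3.2 Rank-Two Instances on a Path

**Theorem 2.** Let $n=4p+1$ with $p\ge2$, and let $\epsilon>0$. There is a symmetric tridiagonal $X\ge0$ with $\|X-I\|_2<\epsilon$ such that (1) with $r=2$ has a strict local minimizer $U^\star$ with the following property. For every $\lambda\ge\epsilon$ and every descent method,
$$\|U_k-U^\star\|=\Theta(k^{-1/(n-3)})$$
for a nonempty open set of initializations $U_0=V_0$.

The two columns of $U^\star$ will occupy the two halves of the path and overlap at its middle vertex. We first construct one half. For small $\delta>0$, put $q_*=1-\delta$ and $q'=1-2\delta$, and define
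$$\Theta(q)=-q\,\frac{q-q'}{1-q'q}\Big(\frac{q-q_*}{1-q_*q}\Big)^{4p},\qquad R=\Big(\frac1q-q\Big)\frac{1-\Theta(q)}{1+\Theta(q)},\qquad\Lambda=q+\frac1q.$$
A *Jacobi matrix* is a symmetric tridiagonal matrix whose entries next to the diagonal are positive.

**Lemma 4.** There is a Jacobi matrix $J=\begin{pmatrix}j_0&b\mathbf e^T\\b\mathbf e&T\end{pmatrix}$ of order $2p+1$ with $\|J\|_2<2$ and
$$R=R(\Lambda)=\Lambda-j_0-b^2\mathbf e^T(\Lambda I-T)^{-1}\mathbf e.\tag{13}$$
As $\delta\to0$, we have $J\to2I$ and $\|T-2I\|_2=O(\delta^2)$.

*Proof.* On the unit circle, $-\Theta(\exp(i\phi))=\exp(i\vartheta(\phi))$, where
$$\vartheta=\phi+\psi_{q'}+4p\,\psi_{q_*},\qquad\psi_a(\phi)=2\arctan\Big(\frac{1+a}{1-a}\tan\frac\phi2\Big).$$
The function $\vartheta$ increases from $0$ to $(4p+2)\pi$ on $[0,\pi]$. So the $4p+2$ roots of $\Theta=1$ are conjugate pairs $\zeta_l,\bar\zeta_l$, with $\zeta_l=\exp(i\phi_l)$ and $0<\phi_l<\pi$. Comparing residues and the values at $0$ and $\infty$ gives
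$$\frac{1+\Theta}{1-\Theta}=\sum_{l=1}^{2p+1}\frac{\pi_l}2\Big(\frac{\zeta_l+q}{\zeta_l-q}+\frac{\bar\zeta_l+q}{\bar\zeta_l-q}\Big),\qquad\pi_l=\frac2{\vartheta'(\phi_l)}>0,\quad\sum_l\pi_l=1.$$
Thus $1/R=\sum_l\pi_l/(\Lambda-2\cos\phi_l)$. Let $J$ represent multiplication by the variable in the orthonormal polynomial basis for the measure with masses $\pi_l$ at $2\cos\phi_l$. Then $1/R=\mathbf e^T(\Lambda I-J)^{-1}\mathbf e$, and (13) is the Schur complement formula.

Eigenvectors of a Jacobi matrix have nonzero first entry, so every eigenvalue of $T$ is a pole of $R$ in $(-2,2)$. It therefore equals $2\cos\phi$ with $\vartheta(\phi)\in\{2\pi,4\pi,\dots,4p\pi\}$. Since $\psi_{q'}\le\psi_{q_*}$, this forces $(4p+1)\psi_{q'}(\phi)\le4p\pi$, so $\phi=O(\delta)$.

Expanding $R$ at $q=0$ gives $j_0=2\Theta'(0)=2q'q_*^{4p}\to2$. Finally $j_0^2+b^2\le4$, so $b\to0$. ∎

*Proof of Theorem 2.* Put $s_*=1/q_*-q_*$. Form $X$ from two copies of $J+2s_*\mathbf e\mathbf e^T$ by identifying their first indices, counting the shared diagonal entry once. After reordering, $X$ is tridiagonal, and it is nonnegative for small $\delta$.

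Let $S$ be the pattern in which column $i$ is supported on copy $i$. Write that column as $u_i=(\sqrt{s_i},a_i)$. On $\mathbb R^S$,
$$2h=\text{const}+(s_1+s_2-2s_*)^2+G(u_1)+G(u_2),$$
where $G(u)=\|u\|^4-2u^TJu-s^2+4$ for $u=(\sqrt s,a)$.

Given $s>0$, define $q\in(0,1)$ by $s=1/q-q$, so that $\Lambda=\sqrt{s^2+4}$. Set $\xi=a-b\sqrt s\,(\Lambda I-T)^{-1}\mathbf e$. Completing squares with (13) gives
$$G=(\|u\|^2-\Lambda)^2+2\xi^T(\Lambda I-T)\xi+2s\,(R(\Lambda)-s).$$
Near $s_*$ we have $R(\Lambda)-s=-2s\Theta/(1+\Theta)\asymp(s-s_*)^{4p}$. At $\xi=0$, differentiating (13) gives
$$\|u\|^2=sR'(\Lambda)=\Lambda+O(|s-s_*|^{4p-1}).$$
Hence $G\asymp\|\xi\|^2+(s-s_*)^{4p}$.

Let $U^\star$ be the point with $s_1=s_2=s_*$ and $\xi_1=\xi_2=0$. Its tails equal $a^\star=b\sqrt{s_*}(\Lambda_*I-T)^{-1}\mathbf e$, where $\Lambda_*=q_*+1/q_*$. They are positive by the Neumann series. Near $U^\star$,
$$h-h(U^\star)\asymp\|(\xi_1,\xi_2,s_1+s_2-2s_*)\|^2+(s_1-s_*)^{4p}.$$
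Splitting gives (7) with $y$ absent.

Outside $S$, each column of $\frac12\nabla h(U^\star)$ equals $s_*a^\star-b\sqrt{s_*}\,\mathbf e$. Only its first entry could fail to be positive, and that entry is
$$b\sqrt{s_*}\,\big(s_*\mathbf e^T(\Lambda_*I-T)^{-1}\mathbf e-1\big).$$
This is positive for small $\delta$, because $s_*\ge2\delta$ and $0\prec\Lambda_*I-T\preceq C\delta^2I$. So $U^\star$ is $p$-flat.

As $\delta\to0$, both $X$ and $U^{\star T}U^\star=\begin{pmatrix}\Lambda_*&s_*\\s_*&\Lambda_*\end{pmatrix}$ tend to $2I$. Replace $(X,U^\star)$ by $(X/2,U^\star/\sqrt2)$. For small $\delta$ we then have $\|X-I\|_2<\epsilon$ and $\|U^\star\|_2^2<1+\epsilon$, so Lemma 3 applies to every $\lambda\ge\epsilon$. ∎

### 3.3 Instances of General Rank

**Theorem 3.** Let $r\ge4$ and $\ell\ge2$ be integers, let $\epsilon>0$, and put
$$n=3\binom r2(\ell+6),\qquad p=\ell^{\lfloor r(r-1)/8\rfloor}.$$
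There is a symmetric $X\ge0$ of order $n$ with $\|X-I\|_2<\epsilon$ such that (1) has an isolated global minimizer $U^\star$ with the following property. For every $\lambda\ge\epsilon$ and every descent method,
$$\|U_k-U^\star\|=\Theta(k^{-1/(4p-2)})$$
for a nonempty open set of initializations $U_0=V_0$.

For example, $r=20$ and $n=4560$ give the exponent $1/(2^{49}-2)$. The proof is in Section 4.

**Corollary 1.** The bounds (3) hold for $r\ge2$ and $n\ge21r^2$.

*Proof.* In Theorem 1, $2D\le2(17n/r)^{2r^2+2r+1}\le(17n/r)^{4r^2}$.

For the other bound, pad $X$ with zero rows and columns and $U_0$ with zero rows or columns. The three algorithms preserve these zeros and act as before on the other entries. We may take $\lambda$ above $\bar\lambda$, since it can be arbitrarily large while $U_0$ stays near $U^\star$.

For $r\in\{2,3\}$, Theorem 2 gives $\alpha(n,r)\le1/(n-6)$, which suffices. For $r\ge4$, apply Theorem 3 with $\ell=\lfloor2n/(3r^2)\rfloor-6\ge n/(3r^2)$, and use $\lfloor r(r-1)/8\rfloor\ge r^2/16$. ∎

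## 4 Proof of Theorem 3

We make each pair of columns impose one sphere constraint through its inner product, while $X$ imposes affine constraints within each column. Four spheres suffice to raise a number to the power $\ell$. We then compose these powers along all pairs of columns.

### 4.1 Notations Used in the Proof

Put $d=\ell+6$, $\gamma=d-1$, $N=(r-1)d$ and $\mathcal H=\mathbf 1^\perp\subset\mathbb R^d$. Consider families $x=(x_{ij})$ in $\mathcal H$, indexed by distinct $i,j\le r$, with $x_{ji}=-x_{ij}$. Write $x_i=(x_{ij})_{j\ne i}\in\mathbb R^N$.

Given affine subspaces $\mathcal L_i=\{b\in\mathbb R^N:K_ib=k_i\}\subset\mathcal H^{r-1}$, let $\mathcal L$ consist of the families with $x_i\in\mathcal L_i$ for all $i$. The associated *sphere system* is
$$x\in\mathcal L,\qquad1-\|x_{ij}\|^2=0\quad(i<j).$$
A solution $x^\star$ has *order $p$* if the functions $1-\|x_{ij}\|^2$ generate the same ideal of analytic germs on $\mathcal L$ as the entries of $(\xi,\|y\|^2+t^{2p})$, for some analytic coordinates $(\xi,y,t)$ centered at $x^\star$.

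Fix a sphere system with a solution $x^\star$. Take a block $B_{ij}=B_{ji}$ of $d$ rows for each pair. Let $B_i=\bigcup_jB_{ij}$ and $B=\bigcup_iB_i$. For each $i$, add a separate copy $A_i$ of $B_i$. This gives $n$ rows in total.

Let $M$ be large. For $u\in\mathbb R^n$, define linear functions $\alpha_j,b_j,\chi_j,l_j$ of $u$ by
$$u|_{A_j}=M\alpha_j\mathbf 1+b_j,\quad b_j\perp\mathbf 1,\qquad\chi_j=u|_{B_j}-\alpha_j\mathbf 1-b_j,\qquad l_j=K_jb_j-\alpha_jk_j.$$
Define a symmetric matrix $L$ by
$$u^TLu=\Big(\gamma-\frac1M\Big)\|u|_B\|^2+\sum_j\Big[2\gamma N\alpha_j^2-4\gamma\alpha_j\mathbf 1^Tu|_{B_j}+\frac{\|\chi_j\|^2}M+\frac{\|l_j\|^2}{M^2}\Big],\tag{14}$$
and set
$$X=\mu I-L,\qquad\mu=(M^2+1)N+2(r-1).$$

Let $S$ be the pattern in which column $i$ is supported on $A_i\cup B_i$. For $x\in\mathcal L$, let $U(x)\in\mathbb R^S$ have $i$th column $M\mathbf 1+x_i$ on $A_i$ and $\mathbf 1+x_i$ on $B_i$. Put $U^\star=U(x^\star)$. Unit vectors in $\mathcal H$ have entries of modulus less than one, so $U^\star$ is positive on $S$.

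For a matrix $U$ with columns $u_i$, the symbols $\alpha_i,b_i,\chi_i,l_i$ without an argument are evaluated at $u_i$. We also write $z_{ij}=u_i|_{B_{ij}}$, $z_i=u_i|_{B_i}$ and
$$\beta_i=\alpha_i-1,\quad\nu_i=\|u_i\|^2-\mu,\quad\omega_{ij}=\langle z_{ij},z_{ji}\rangle-\gamma,\quad s_{ij}=z_{ij}+z_{ji}-2\cdot\mathbf 1.$$
The *residuals* $\nu,\omega,s,\chi,\beta,l$ all vanish at $U^\star$. Up to an additive constant, $2h$ equals
$$\Phi(U)=\sum_i\nu_i^2+2\sum_{i<j}\langle u_i,u_j\rangle^2+2\sum_iu_i^TLu_i.$$
Put $\Phi^\star=-r(r-1)\gamma^2$. Expanding the squares gives, for every $U$,
$$2\sum_{i<j}\langle z_{ij},z_{ji}\rangle^2+2\gamma\sum_i\big(\|z_i\|^2-4\cdot\mathbf 1^Tz_i+2N\big)=\Phi^\star+2\sum_{i<j}\big(\omega_{ij}^2+\gamma\|s_{ij}\|^2\big).\tag{15}$$

### 4.2 Supporting Results

In Lemmas 5–7, asymptotic notation refers to $M\to\infty$ with the sphere system fixed.

**Lemma 5.** For large $M$, $X\ge0$. Moreover, $X/\mu\to I$ and $U^{\star T}U^\star/\mu\to I$.

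*Proof.* By (14), the nonzero blocks of $L$ are, up to transposition,
$$\begin{aligned}L_{B,B}&=(\gamma+\tfrac1M)I,\\L_{A_j,B_j}&=-\tfrac1M\big(I+\tfrac{2\gamma-1}N\mathbf 1\mathbf 1^T\big)+O(M^{-2}),\\L_{A_j,A_j}&=\tfrac1M\big(I-\tfrac1N\mathbf 1\mathbf 1^T\big)+O(M^{-2}).\end{aligned}$$
So $L$ is bounded, and its off-diagonal entries are nonpositive for large $M$. The matrix $U^{\star T}U^\star$ has diagonal entries $\mu$ and off-diagonal entries $\gamma$. ∎

The next lemma shows that on $\mathbb R^S$ the objective measures the residuals.

**Lemma 6.** On $\mathbb R^S$, $\Phi-\Phi^\star$ is a quadratic form in the residuals. For every $C_0$ and all sufficiently large $M$, there is $c_M>0$ such that
$$\Phi(U)-\Phi^\star\ge c_M\|(\nu,\omega,s,\chi,\beta,l)\|^2$$
whenever $U\in\mathbb R^S$ satisfies $\alpha_i\ge0$, $\|z_i\|\le C_0$ and $\|\chi_i\|\le C_0\sqrt M$ for all $i$.

*Proof.* Evaluate (14) at $u_i$. The terms with $j\ne i$ sum to $\|z_i\|^2/M$. Using (15) and $\mathbf 1^Tz_i=N\alpha_i+\mathbf 1^T\chi_i$, we obtain
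$$\begin{aligned}\Phi-\Phi^\star={}&\sum_i\nu_i^2+2\sum_{i<j}\big(\omega_{ij}^2+\gamma\|s_{ij}\|^2\big)\\&+2\sum_i\Big[\frac{\|\chi_i\|^2}M+\frac{\|l_i\|^2}{M^2}-2\gamma N\beta_i^2-4\gamma\beta_i\mathbf 1^T\chi_i\Big].\end{aligned}\tag{16}$$

To control $\beta_i$, combine the identities
$$\|u_i\|^2=(M^2-1)N\alpha_i^2+\|z_i-\chi_i\|^2+\|z_i\|^2,$$
$$\|z_{ij}\|^2=2\cdot\mathbf 1^Tz_{ij}+\langle z_{ij},s_{ij}\rangle-\gamma-\omega_{ij}.$$
They give
$$\nu_i=N\big[(M^2-1)(\alpha_i+1)+4\big]\beta_i+\langle\chi_i,4\cdot\mathbf 1-2z_i+\chi_i\rangle+2\sum_{j\ne i}\big(\langle z_{ij},s_{ij}\rangle-\omega_{ij}\big).\tag{17}$$
With $\rho_0=(\nu,\omega,s,\chi)$, it follows that $|\beta_i|\le CM^{-3/2}\|\rho_0\|$. The terms of (16) containing $\beta$ are therefore $O(M^{-3/2})\|\rho_0\|^2$. The others sum to at least $M^{-1}\|\rho_0\|^2+M^{-2}\|l\|^2$. ∎

We next compare $U^\star$ with matrices of arbitrary support.

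**Lemma 7.** For large $M$, $U^\star$ is a global minimizer of (1), and $\nabla h(U^\star)>0$ outside $S$.

*Proof.* Consider any $U\ge0$ with $\Phi(U)\le\Phi^\star$. By (16), this includes $U^\star$ and hence all global minimizers. The estimates below are uniform over such $U$.

From (14),
$$u^TLu\ge\tfrac\gamma2\|u|_B\|^2+\tfrac1M\sum_j\|\chi_j(u)\|^2-C\sum_j\alpha_j(u)^2.$$
Also $\sum_j\alpha_j(u_i)^2\le(\mu+\nu_i)/(M^2N)$. Hence $\nu_i$, $u_i|_B$, $\alpha_j(u_i)$ and the inner products of distinct columns are $O(1)$, while $\chi_j(u_i)$ and $b_j(u_i)$ are $O(\sqrt M)$. Consequently
$$\langle u_i,u_k\rangle=M^2N\sum_j\alpha_j(u_i)\alpha_j(u_k)+O(M).$$
Every limit point of the matrix $(\alpha_j(u_i))$ is thus nonnegative and orthogonal, so it is a permutation matrix. Reorder the columns so that this matrix is $I+o(1)$. No reordering is needed for $U^\star$.

Now $u_i^TLu_i\ge\gamma(\|z_i\|^2-4\cdot\mathbf 1^Tz_i+2N)-o(1)$, and $\langle u_i,u_j\rangle\ge\langle z_{ij},z_{ji}\rangle\ge0$. By (15) and $\Phi(U)\le\Phi^\star$, the quantities $\nu,\omega,s$ are $o(1)$. In particular, $\langle u_i,u_j\rangle\ge\gamma-o(1)$.

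We examine the gradient
$$\tfrac14\nabla_{u_i}\Phi=\nu_iu_i+\sum_{j\ne i}\langle u_i,u_j\rangle u_j+Lu_i\tag{18}$$
at the two kinds of positions outside $S$.

- On $A_j$ with $j\ne i$, the entries of $u_j$ are $M(1+o(1))$. Those of $u_i$ are then $O(1/M)$, and those of $Lu_i$ are $O(1)$. So (18) is at least $(\gamma-o(1))M>0$ there.
- On $B_{jk}$ with $i\notin\{j,k\}$, suppose that $u_i$ vanishes on $A_j\cup A_k$. Then $Lu_i=(\gamma+1/M)u_i$ there. So (18) is at least $(\gamma-o(1))(z_{jk}+z_{kj})$, which is positive because $s_{jk}=o(1)$.

These statements give $\nabla h(U^\star)>0$ outside $S$. Applied in turn with complementary slackness, they also show that a reordered global minimizer lies in $\mathbb R^S$. By Lemma 6, its value is at least $\Phi^\star=\Phi(U^\star)$. ∎

It remains to supply the sphere system.

**Lemma 8.** Some sphere system has a solution of order $p=\ell^m$, where $m=\lfloor r(r-1)/8\rfloor$.

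*Proof.* For $v=(w_1,\dots,w_\ell,\kappa,\kappa',\sigma,\sigma',\zeta)\in\mathbb R^{d-1}$, define
$$\begin{aligned}Q_0&=\|v\|^2-\zeta,&Q_2&=\kappa'-w_1\kappa+2\sum_{j<\ell}w_jw_{j+1},\\Q_1&=\kappa-\sum_{j<\ell}w_j^2,&Q_3&=\sigma'-\sigma-w_1\kappa'-\sum_{j<\ell}w_{j+1}^2.\end{aligned}$$
These satisfy
$$Q_3+w_1Q_2+w_1^2Q_1=\sigma'-\sigma-\sum_{j<\ell}(w_{j+1}-w_1w_j)^2.\tag{19}$$

For small $\eta>0$, consider the four polynomials $Q_0$ and $Q_0+\eta Q_j$, $j=1,2,3$. Each has a positive definite quadratic part and vanishes at the origin with nonzero gradient. So each is a positive multiple of $\|\iota(v)\|^2-1$ for its own affine bijection $\iota:\mathbb R^{d-1}\to\mathcal H$.

List the pairs as $\{1,r\},\dots,\{1,2\},\{2,r\},\dots,\{2,3\},\dots$, so that consecutive pairs intersect. Divide the first $4m$ pairs into consecutive groups of four. Require the four vectors in group $i$ to be the images of one vector $v^{(i)}$ under the four bijections. Require also
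$$w_1^{(i+1)}=w_\ell^{(i)},\quad\sigma^{(i+1)}=\sigma'^{(i)}\quad(i<m),\qquad\sigma^{(1)}=\sigma'^{(m)}=w_\ell^{(m)}=0.$$
Fix the vector of each remaining pair to be a given unit vector.

These requirements amount to affine equations that each involve one pair or two consecutive pairs. Each can therefore be placed in some $\mathcal L_j$. The point $x^\star$ at which all $v^{(i)}$ vanish is a solution, and the sphere equations generate the ideal of all the $Q_j(v^{(i)})$.

Let $\xi$ list these polynomials except $Q_3(v^{(m)})$. Their linear parts show that $\xi$ and the free $w$-variables are local coordinates on $\mathcal L$. Summing (19) over the groups shows that the remaining generator can be replaced by
$$\Psi(w)=\sum_{i\le m}\sum_{j<\ell}\big(w^{(i)}_{j+1}-w^{(i)}_1w^{(i)}_j\big)^2.$$

Put $t=w_1^{(1)}$, and let $y$ list all differences in this sum except the last. The change of variables $w\mapsto(t,y)$ is triangular and invertible. At $y=0$, the free variables are $w_j^{(i)}=t^{j\ell^{i-1}}$. Hence the last difference is $-t^{p}+O(\|y\|)$, and $\Psi\asymp\|y\|^2+t^{2p}$. Splitting completes the proof. ∎

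### 4.3 Formal Proof of Theorem 3

Apply the construction of Section 4.1 to the system of Lemma 8, with $M$ large. Let $\mathcal I$ be the ideal of analytic germs on $\mathbb R^S$ at $U^\star$ generated by the residuals. By Lemma 6, $h-h(U^\star)$ belongs to $\mathcal I^2$ and dominates a positive multiple of the sum of the squares of the generators. Both properties are independent of the finite generating set chosen.

By (17), the generators $\nu_i$ are redundant. The affine residuals $\beta,s,\chi,l$ vanish simultaneously exactly on $\{U(x):x\in\mathcal L\}$, so they may be replaced by coordinates normal to this affine space. On that space, $\omega_{ij}=1-\|x_{ij}\|^2$.

Appending the normal coordinates to $\xi$ in Lemma 8 shows that $\mathcal I$ is generated by $(\xi,\|y\|^2+t^{2p})$. This proves (7). With Lemma 7, $U^\star$ is a $p$-flat global minimizer.

Finally, replace $(X,U^\star)$ by $(X/\mu,U^\star/\sqrt\mu)$. By Lemma 5 we can arrange $X\ge0$, $\|X-I\|_2<\epsilon$ and $\|U^\star\|_2^2<1+\epsilon$. Lemma 3 then gives the rate for every $\lambda\ge\epsilon$, and (9) shows that the minimizer is isolated. ∎

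## 5 Conclusion

The sublinear guarantee of [1] holds with an exponent $n^{-O(r^2)}$. This order is optimal for every fixed rank $r\ge2$ and large $n$, and more generally for $n\ge21r^{2+\eta}$. Well-conditioned data, a larger penalty and additional inner sweeps do not improve it.

Three questions remain open. The constant multiplying $r^2$ differs between our two bounds. The bounds do not match when $n\le r^{2+o(1)}$. Finally, our instances are specially constructed and have nonzero fitting error, so they do not determine the worst rate on data with an exact rank-$r$ factorization.
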